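# Perturbed greedy Motzkin block Kaczmarz methods for linear systems: nearly dimension-free convergence

Claude

*Autonomous unpublished manuscript*

**Summary.** Greedy block Kaczmarz methods project onto all equations whose residual, or distance, is comparable with the largest one. Their published convergence factors involve the block sizes, which are not known in advance, and so guarantee no more than a single-row method does. We prove that a very small random perturbation of the threshold yields almost the full speed-up of a block method. For every matrix and every consistent right-hand side, we bound the number of iterations in terms of the matrix alone. For Gaussian matrices, the guaranteed number of iterations needed to halve the squared error falls from order $n$ to $n^{o(1)}$, even if the relative perturbation is only $n^{-o(1)}$. For perturbations of fixed size, the worst case over right-hand sides is exactly $2^{(1/2+o(1))(\log_2\log_2 n)^2}$, under both the maximum residual rule and the maximum distance rule.

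## 1 Introduction

Let
$$Ax=b \tag{1}$$
be a consistent linear system whose matrix $A\in\mathbb R^{m\times n}$ has no zero row, and let $x_\star=A^\dagger b$. The Kaczmarz method [1] projects the iterate onto one equation at a time. The equation may be drawn at random [2], chosen to have the largest residual [3], or drawn from those whose distance from the iterate exceeds a threshold, as proposed by Bai and Wu [4].

Greedy block methods use all equations above the threshold together. If $\mathcal I_k$ is the set of these equations and $r_k=b-Ax_k$, the update is
$$x_{k+1}=x_k+A_{\mathcal I_k}^\dagger (r_k)_{\mathcal I_k}. \tag{2}$$
Niu and Zheng [5] introduced the greedy block Kaczmarz (GBK) method, which thresholds the distances. Zhang and Li [6] introduced the greedy Motzkin block Kaczmarz (GMBK) method, which thresholds the residuals. In their experiments it performs almost identically to its distance-based counterpart, the GDBK method. Variants without pseudoinverses appear in [7, 8].

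The observed speed of these methods is not explained by their analysis. The GMBK convergence factor in [6, Theorem 2] contains the ratio $|\mathcal I_k|/\lambda_{\max}(A_{\mathcal I_k}^TA_{\mathcal I_k})$, and the factors in [5, 7, 8] contain similar ratios. A block can be a single row, so these results guarantee only a single-row rate. On a well-conditioned Gaussian system, that means order $n$ iterations to halve the squared error. In contrast, [8, Table 1] reports that a few hundred iterations reduce it by $10^{-6}$ on Gaussian systems with 5000 rows. Speed-ups have been proved for randomly drawn blocks [9, 10]. With a greedy threshold, however, one large residual can keep all other rows out of the block, and each projection can create new large residuals.

In this paper we multiply the threshold by $\xi^\sigma$, where $\xi$ is uniform on $(0,1)$ and $\sigma>0$ is small, and change nothing else. This follows the idea of smoothed analysis [11], with the threshold perturbed instead of the data. We obtain the following results.

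* Suppose that the normalized rows satisfy a restricted isometry condition [12] up to order $\nu$. Then the perturbed method improves the single-row iteration bound by a factor $\nu^{1-o(1)}$, apart from a logarithm of the condition number. This holds for all right-hand sides and all accuracies, whenever $\sigma\ge\nu^{-o(1)}$. For the residual rule, the row norms may differ by a factor $\nu^{o(1)}$.
* For Gaussian matrices and fixed $\sigma$, the largest expected halving time over all right-hand sides is $2^{(1/2+o(1))(\log_2\log_2n)^2}$. It is therefore smaller than every power of $n$ and larger than every power of $\log n$.
* The first result is false for $\sigma=0$.

The proof shows that a step which treats a fraction $p$ of $\nu$ rows leaves new large residuals of total weight about $p^2$. This leads to a recursion over $\log_2\log_2\nu$ scales. Threshold selection is also used in sparse recovery [13], where iteration counts have been obtained by grouping entries according to magnitude [14, Appendix B]. In our setting the solution is not sparse and a row can be selected many times. To control these repetitions we use the dyadic argument of Rademacher and Menshov [15]. We also use the memoryless property of an exponential perturbation, as is done in online learning [16].

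Section 2 fixes the notation. Section 3 presents the perturbed method and its convergence theorem. Section 4 proves the matching bounds for Gaussian matrices, and Section 5 gives an example with $\sigma=0$.

## 2 Notation and preliminaries

We write $A^{(i)}$ for the $i$th row of $A$, $z^{(i)}$ for the $i$th entry of a vector $z$, and $A_S$, $z_S$ for restrictions to an index set $S$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $u_+=\max\{u,0\}$. The orthogonal projector onto the span of the rows in $S$ is $P_S$.

Let $\hat A$ be $A$ with its rows scaled to unit length, and put $W=\hat A\hat A^T-I$. Let $\lambda$ be the smallest positive eigenvalue of $\hat A^T\hat A$, so that $\|\hat Az\|^2\ge\lambda\|z\|^2$ for $z$ in the row space $\mathrm R(A^T)$.

Throughout, $\nu$ is an integer with $2\le\nu\le m$ such that
$$\|W_{SS}\|\le\sqrt{|S|/\nu}\qquad\text{whenever } |S|\le\nu. \tag{3}$$
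Every matrix with $m\ge2$ satisfies (3) with $\nu=2$. Gaussian matrices satisfy it with $\nu$ of order $n/\ln n$, as shown in Section 4. Condition (3) implies
$$\|\hat A_S\|^2\le2\lceil|S|/\nu\rceil\qquad\text{for every } S, \tag{4}$$
$$\tfrac12\|P_Sz\|^2\le\|\hat A_Sz\|^2\le\tfrac32\|P_Sz\|^2\qquad\text{if } |S|\le\nu/4. \tag{5}$$

Single-row methods on the normalized system are guaranteed to halve the squared error in order $m/\lambda$ iterations [2, 4]. A full speed-up by the factor $\nu$ would reduce this to
$$\kappa=\frac{m}{\lambda\nu}.$$
Any $\nu-1$ rows are independent by (3). Hence $\lambda\le m/(\nu-1)$ and $\kappa\ge1/2$.

We need one standard fact about random matrices.

**Lemma 1** ([17, Theorem II.13]). *Let $G$ be a $p\times q$ matrix with independent $N(0,1)$ entries, where $p\le q$. With probability at least $1-2e^{-t^2/2}$, all $p$ singular values of $G$ lie within $\sqrt p+t$ of $\sqrt q$.*

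To treat the two greedy rules together, fix weights $w_i\in[1,\omega]$ and define
$$e_k=x_\star-x_k,\qquad d_k=\hat Ae_k,\qquad v_k^{(i)}=w_i|d_k^{(i)}|,\qquad M_k=\max_iv_k^{(i)}.$$
The *scores* $v_k^{(i)}$ are computable, because $d_k^{(i)}=r_k^{(i)}/\|A^{(i)}\|$. The distance rule has $w_i=1$ and $\omega=1$. The residual rule has $w_i=\|A^{(i)}\|/\min_l\|A^{(l)}\|$, and $\omega$ is the ratio of the largest to the smallest row norm.

**Algorithm 1.** The GMBK (residual rule) and GDBK (distance rule) methods of [6].

For $k=0,1,2,\dots$:

1. Compute $T_k\ge0$ from
$$T_k^2=\frac12\Big(M_k^2+\sum_{i=1}^m\frac{\|A^{(i)}\|^2}{\|A\|_F^2}\big(v_k^{(i)}\big)^2\Big). \tag{6}$$
2. Set $\mathcal I_k=\{i:v_k^{(i)}\ge T_k\}$.
3. Update by (2).

## 3 The perturbed GMBK method

Algorithm 2 adds one random number to each iteration. It also allows more general thresholds and a cheaper update.

**Algorithm 2.** The perturbed GMBK (PGMBK) method.

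INPUT: $A$, $b$, the weights, $\sigma\in(0,1]$, and $x_0\in\mathrm R(A^T)$.

For $k=0,1,2,\dots$:

1. Choose $T_k\in(0,M_k]$ by (6), or by any other rule depending only on the past.
2. Draw $\xi_k$ uniformly from $(0,1)$, independently of the past, and set $t_k=T_k\,\xi_k^\sigma$.
3. Set $\mathcal I_k=\{i:v_k^{(i)}\ge t_k\}$.
4. Update by (2), or by
$$x_{k+1}=x_k+\frac{\|d\|^2}{\|\hat A_{\mathcal I_k}^Td\|^2}\,\hat A_{\mathcal I_k}^Td,\qquad d=(d_k)_{\mathcal I_k}. \tag{7}$$

If $x_k=x_\star$, we put $T_k=t_k=0$ and $x_{k+1}=x_k$.

**Remark 1.** The block is nonempty because $t_k\le M_k$. With $\sigma=0$, the choices (6) and (2) give Algorithm 1, and the distance rule with $T_k^2=\eta M_k^2$ gives the GBK method. For matrices with unit rows, (7) is the update used in [7, 8].

Under both updates, $e_k-e_{k+1}$ is the orthogonal projection of $e_k$ onto a subspace that contains $\hat A_{\mathcal I_k}^Td$ and lies in the span of the selected rows. Thus $e_k-e_{k+1}=\hat A^Ty_k$ for some $y_k$ supported on $\mathcal I_k$, and
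$$d_k-d_{k+1}=y_k+Wy_k,\qquad D_k:=\|e_k-e_{k+1}\|^2=\|e_k\|^2-\|e_{k+1}\|^2. \tag{8}$$

We measure the scores above a level $L>0$ by the *excess*
$$\Phi_k(L)=\sum_{i=1}^m\big(v_k^{(i)}/L-1\big)_+^2.$$
We also fix the constants
$$\gamma=\frac\sigma4,\qquad \ell=\log_2(2\nu),\qquad B=\frac{10^8\,\omega^4\ell^2}{\sigma^4},\qquad \nu_*=\frac\nu B\le\frac{\gamma^4\nu}{3\cdot10^5\,\omega^4\ell^2}. \tag{9}$$

The next three lemmas are deterministic. The first two concern one step with $x_k\ne x_\star$.

**Lemma 2.** *Let $N=|\mathcal I_k|$. Then*
$$\|(d_k)_{\mathcal I_k}\|^2\le2\lceil N/\nu\rceil D_k.$$
*If $N\le\nu/4$, then also $\|y_k\|^2\le2D_k$ and $\|(d_{k+1})_{\mathcal I_k}\|^2\le6(N/\nu)D_k$.*

*Proof.* Write $\mathcal I=\mathcal I_k$ and $d=(d_k)_{\mathcal I}$. Since $e_k^T\hat A_{\mathcal I}^Td=\|d\|^2$, we have
$$D_k\ge\frac{\|d\|^4}{\|\hat A_{\mathcal I}^Td\|^2}\ge\frac{\|d\|^2}{\|\hat A_{\mathcal I}\|^2},$$
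and (4) gives the first claim.

Now let $N\le\nu/4$. By (3), $D_k=\|\hat A^Ty_k\|^2\ge\frac12\|y_k\|^2$. Put $z=e_k-\hat A_{\mathcal I}^Td$. Then $\|e_{k+1}\|\le\|z\|$, and these two vectors have the same component orthogonal to the rows in $\mathcal I$. Hence $\|P_{\mathcal I}e_{k+1}\|\le\|P_{\mathcal I}z\|$. Since $\hat A_{\mathcal I}z=-W_{\mathcal I\mathcal I}d$, inequality (5) yields
$$\|(d_{k+1})_{\mathcal I}\|^2\le3\|W_{\mathcal I\mathcal I}d\|^2\le6(N/\nu)D_k.\qquad\square$$

**Lemma 3.** *If $D_k\le s\,t_k^2$ and $32\omega^2s\le\gamma^2\nu$, then*
$$\Phi_{k+1}(e^\gamma t_k)\le20\,\omega^4s^2/\nu.$$

*Proof.* Scale so that $t_k=1$, and let $N=|\mathcal I_k|$. Lemma 2 gives $N\le2\omega^2s\lceil N/\nu\rceil$. If $N\ge\nu$, this implies $\nu\le4\omega^2s$, contrary to the hypothesis. Therefore $N\le2\omega^2s\le\nu/16$.

Let $U=\{i\notin\mathcal I_k:v_{k+1}^{(i)}>e^\gamma\}$. For $i\in U$ we have $v_k^{(i)}<1$, so (8) gives
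$$\gamma<v_{k+1}^{(i)}-1\le\omega|(Wy_k)^{(i)}|.$$
For any $U'\subseteq U$ with $|U'|\le N$, apply (3) to $U'\cup\mathcal I_k$ to obtain
$$\gamma^2|U'|\le\sum_{i\in U'}\big(v_{k+1}^{(i)}-1\big)^2\le\omega^2\,\frac{2N}{\nu}\,\|y_k\|^2\le\frac{4\omega^2Ns}{\nu}.$$
The right side is less than $\gamma^2N$, so $|U'|=N$ is impossible. Thus $|U|<N$ and we may take $U'=U$. The rows outside $\mathcal I_k$ therefore contribute at most $4\omega^2Ns/\nu$ to the excess. By Lemma 2, the rows in $\mathcal I_k$ contribute at most $6\omega^2Ns/\nu$. The claim follows from $N\le2\omega^2s$. $\square$

The next lemma is the main deterministic estimate. Arbitrarily many scores may lie just below the level $L$. The lemma shows that steps with thresholds a little above $L$ cannot lift many of them into the blocks, however many such steps are taken.

**Lemma 4.** *Suppose that $\Phi_{k_0}(L)\le s\le\nu_*$ and that $t_k\ge e^\gamma L$ for $k_0\le k\le k_1$, where $k_1\geq k_0$. Then*
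$$\sum_{k=k_0}^{k_1}D_k\le\frac{68\,sL^2}{\gamma^2}\qquad\text{and}\qquad\Phi_{k_1+1}(e^\gamma t_{k_1})\le\frac{s^2}{\nu_*}.$$

*Proof.* We may assume $k_0=0$ and $L=1$. Since $1+\gamma\le t_0\le M_0\le1+\sqrt s$, we have $s\ge\gamma^2$. Put
$$N=\lceil16s/\gamma^2\rceil\le17s/\gamma^2,\qquad\delta=\sqrt{N/\nu}.$$
By (9), $\delta\le\gamma/(100\,\omega\ell)$. In particular $N\le\nu/4$. Let $S_p=\bigcup_{k<p}\mathcal I_k$.

If $|S_p|<N$, then $e_0-e_p$ lies in the span of the rows in $S_p$, and (5) gives
$$\sum_{k<p}D_k\le\|P_{S_p}e_0\|^2\le2\|(d_0)_{S_p}\|^2\le2\big(\sqrt N+\sqrt s\big)^2\le4N. \tag{10}$$
For the first claim it therefore suffices to prove $|S_{k_1+1}|<N$.

Suppose this fails. Then there are $p\le k_1$ and a set $S$ with
$$|S_p|<N,\qquad S_p\subseteq S\subseteq S_{p+1},\qquad |S|=N.$$
Each step $k<p$ has $D_k\ge1/(2\omega^2)$ by Lemma 2. Hence (10) gives $p\le8\omega^2N\le\nu$.

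For an integer interval $\Gamma\subseteq[0,p)$, let $Y_\Gamma=\sum_{k\in\Gamma}y_k$. This vector is supported on $S$. Let $R^2$ be the maximum of $\sum_\Gamma\|Y_\Gamma\|^2$ over all families of disjoint intervals in $[0,p)$.

*Step 1: a maximal inequality.* If each $i\in S$ is assigned its own family $\mathcal G_i$ of disjoint intervals in $[0,p)$, then
$$\sum_{i\in S}\sum_{\Gamma\in\mathcal G_i}\big|(WY_\Gamma)^{(i)}\big|^2\le2\ell^2\delta^2R^2. \tag{11}$$
Indeed, the dyadic intervals contained in $[0,p)$ have at most $\ell$ different lengths, and every interval is a disjoint union of at most $2\ell$ of them. For fixed $i$, each dyadic interval is used at most once. By the Cauchy–Schwarz inequality and (3), the left side of (11) is at most
$$2\ell\sum_{\Gamma\text{ dyadic}}\|(WY_\Gamma)_S\|^2\le2\ell\delta^2\sum_{\Gamma\text{ dyadic}}\|Y_\Gamma\|^2.$$
Dyadic intervals of equal length are disjoint, so the last sum is at most $\ell R^2$.

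*Step 2: a bound on $R$.* Take a family attaining $R$. Let $\Gamma$ belong to it, and let row $i$ be selected during $\Gamma$, first at time $f$ and last at time $g$. Summing (8) over $[f,g]$ gives
$$Y_\Gamma^{(i)}=d_f^{(i)}-d_{g+1}^{(i)}-(WY_{[f,g]})^{(i)}.$$
All other entries of $Y_\Gamma$ vanish. We sum the squares of each term over all such pairs $(\Gamma,i)$. The first term gives at most $\sum_{k<p}\|(d_k)_{\mathcal I_k}\|^2$, and the second gives at most $\sum_{k<p}\|(d_{k+1})_{\mathcal I_k}\|^2$. Each of these sums is at most $8N$ by Lemma 2 and (10). The third term is covered by (11). Therefore
$$R\le2\sqrt{8N}+\sqrt2\,\ell\delta R.$$
Since $\sqrt2\,\ell\delta\le1/2$, we obtain $R\le12\sqrt N$.

*Step 3: the first selection of each row.* Row $i\in S$ is first selected at some time $f_i\le p$. Its score is then at least $1+\gamma$, and
$$d_{f_i}^{(i)}=d_0^{(i)}-(WY_{[0,f_i)})^{(i)}.$$
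Thus
$$\gamma\le\big(v_0^{(i)}-1\big)_++\omega\big|(WY_{[0,f_i)})^{(i)}\big|.$$
Taking the Euclidean norm over $S$ and using (11), we get
$$\gamma\sqrt N\le\sqrt s+\sqrt2\,\omega\ell\delta R\le(0.25+0.17)\,\gamma\sqrt N.$$
This contradiction proves the first claim.

Finally, the first claim gives $D_{k_1}\le s't_{k_1}^2$ with $s'=68s/\gamma^2$. By (9), $32\omega^2s'\le\gamma^2\nu$. Lemma 3 now gives
$$\Phi_{k_1+1}(e^\gamma t_{k_1})\le\frac{10^5\,\omega^4s^2}{\gamma^4\nu}\le\frac{s^2}{\nu_*}.\qquad\square$$

We now use the random perturbation. For $j\ge0$ define
$$s_j=\nu_*2^{-2^j},\qquad J=\lceil\log_2\log_2\nu\rceil,\qquad C_j=\prod_{i=j}^{J-1}\frac{7\cdot2^i}{\sigma},$$
where an empty product equals 1. Note that $s_{j+1}=s_j^2/\nu_*$, and that $s_j\le1/B<\gamma^2$ for $j\ge J$.

Let $\mathcal F_k$ be the history before $\xi_k$ is drawn. Given a stopping time $k_0$ and an $\mathcal F_{k_0}$-measurable level $L>0$, the *round* $(k_0,L)$ consists of the iterations $k_0,\dots,\tau$, where
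$$\tau=\min\{k\ge k_0:t_k<e^\gamma L\}.$$
The round is *$j$-regular* if $\Phi_{k_0}(L)\le s_j$. If $t_\tau>0$, its *successor* is the round $(\tau+1,e^\gamma t_\tau)$. A *descent* is a sequence of rounds, each the successor of the previous one, in which the decision to continue depends only on the past. The expectations in the next lemma are conditional on the history at the start.

**Lemma 5.** *For every $j\ge0$ the following hold.*

*(a) A $j$-regular round has expected length at most $C_j$.*

*(b) Let $\beta\ge0$. Suppose that all rounds of a descent are $j$-regular and have levels at least $e^{-\beta}$ times the first level. Then the expected number of iterations in the descent is at most $(3\beta/\sigma+5)C_j$.*

*Proof.* We first show that (a) implies (b) for the same $j$. For $u>0$,
$$\Pr(t_k<u\mid\mathcal F_k)=\min\{1,(u/T_k)^{1/\sigma}\},$$
which is read as 1 if $T_k=0$. Hence, for $z\ge0$,
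$$\Pr(t_k<e^{-z}u\mid\mathcal F_k)\ge e^{-z/\sigma}\Pr(t_k<u\mid\mathcal F_k).$$
Consider a $j$-regular round $(k_0,L)$, which is almost surely finite by (a). Take $u=e^\gamma L$, multiply by the indicator of the $\mathcal F_k$-measurable event $\{k_0\le k\le\tau\}$, and sum the expectations over $k$. This shows that the overshoot $O=\ln(e^\gamma L/t_\tau)$ satisfies
$$\Pr(O>z\mid\mathcal F_{k_0})\ge e^{-z/\sigma}.$$
Put $Z=\min\{O,2\sigma\}-\sigma/2$. Then $Z\le3\sigma/2$ and
$$\mathrm E[Z\mid\mathcal F_{k_0}]\ge\sigma(1-e^{-2})-\sigma/2\ge\sigma/3.$$
The level $L'$ of the successor satisfies $\ln(L/L')=O-2\gamma\ge Z$.

Let $\mathcal N$ be the number of rounds in the descent, and let $q\ge1$ be an integer. Among the first $\min\{\mathcal N,q\}$ rounds, the values of $Z$ for all but the last sum to at most $\beta$, and the last is at most $3\sigma/2$. Whether a round is executed is known at its start, so
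$$\frac\sigma3\,\mathrm E\min\{\mathcal N,q\}\le\beta+\frac{3\sigma}2.$$
Letting $q\to\infty$ gives $\mathrm E\,\mathcal N\le3\beta/\sigma+5$. Each executed round has conditional expected length at most $C_j$, and (b) follows.

We prove (a) by downward induction. If $j\ge J$, then
$$t_{k_0}\le M_{k_0}\le(1+\sqrt{s_j})L<e^\gamma L,$$
so the round has length 1.

Let $j<J$, and let $(k_0,L)$ be $j$-regular. Put $L_0=L\sqrt{s_j/s_{j+1}}$. Then
$$\Phi_{k_0}(L_0)\le(L/L_0)^2\,\Phi_{k_0}(L)\le s_{j+1}.$$
Start a descent at $(k_0,L_0)$, and stop after the first round whose final threshold is below $e^\gamma L$. All levels in this descent are at least $L$. Hence all its thresholds except the very last are at least $e^\gamma L$, and it consists of exactly the iterations of the round $(k_0,L)$.

Whenever the descent continues after a round ending at time $k_1$, Lemma 4 applies to $[k_0,k_1]$ with level $L$ and $s=s_j$. It shows that the successor is $(j+1)$-regular. Part (b) for $j+1$, with $\beta=\ln(L_0/L)=2^{j-1}\ln2$, bounds the expected length by
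$$\Big(\frac{3\cdot2^{j-1}\ln2}{\sigma}+5\Big)C_{j+1}\le\frac{7\cdot2^j}{\sigma}\,C_{j+1}=C_j.\qquad\square$$

We can now bound the *halving time*
$$K_{1/2}=\min\big\{k:\|x_k-x_\star\|^2\le\tfrac12\|x_0-x_\star\|^2\big\}.$$

**Theorem 1.** *Let $A$ satisfy (3). For any integer $j\ge0$, put*
$$Q=\kappa B\,2^{2^j},\qquad\mathcal K=\frac{12}{\sigma}\,Q\ln Q\prod_{i=j+1}^{J-1}\frac{7\cdot2^i}{\sigma}.$$
*For every consistent right-hand side and every $x_0\in\mathrm R(A^T)$, Algorithm 2 satisfies $\mathrm E\,K_{1/2}\le\mathcal K$ and*
$$\mathrm E\|x_k-x_\star\|^2\le(3/4)^{\lfloor k/\lceil2\mathcal K\rceil\rfloor}\,\|x_0-x_\star\|^2,\qquad k\ge0. \tag{12}$$
*As $\nu\to\infty$, suitable choices of $j$ give*
$$\mathcal K\le\kappa\ln(4\kappa)\;2^{\frac12(\log_2\log_2\nu)^2+O(\log\log\nu)}\qquad\text{if $\sigma$ and $\omega$ are fixed}, \tag{13}$$
$$\mathcal K\le\kappa\ln(4\kappa)\;\nu^{o(1)}\qquad\text{if }\omega/\sigma=\nu^{o(1)}. \tag{14}$$

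*Proof.* Let $E=\|e_0\|^2>0$, and note that $Q=m/(\lambda s_j)$. Call step $k$ *large* if $D_k>s_jt_k^2$.

We first show that a large step with $\|e_k\|^2>E/2$ satisfies
$$D_k\ge\frac{E}{4Q}. \tag{15}$$
This is immediate if $t_k^2\ge\lambda E/(4m)$. Otherwise
$$\|(d_k)_{\mathcal I_k}\|^2\ge\lambda\|e_k\|^2-mt_k^2\ge\lambda E/4,$$
and Lemma 2 gives $D_k\ge\lambda E\nu/(16m)$. This implies (15) because $s_j\le\nu/4$.

Put $L_0^2=2\omega^2E/s_{j+1}$. By (4), the squared scores of any set of at most $\nu$ rows always sum to at most $2\omega^2E=s_{j+1}L_0^2$. Hence fewer than $\nu$ scores exceed $L_0$, and $\Phi_k(L_0)\le s_{j+1}$ for all $k$.

Divide the run into consecutive descents, each starting at level $L_0$. End a descent after the first round whose final step is large, or after which the squared error is at most $E/2$. Start a new descent only if the squared error still exceeds $E/2$.

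If the final step of a round is not large, Lemma 3 bounds the excess of its successor by $20\omega^4s_j^2/\nu\le s_{j+1}$. Thus every executed round $(k,L)$ is $(j+1)$-regular. It also starts with $\|e_k\|^2>E/2$, so
$$\lambda E/2\le\|v_k\|^2\le L^2\big(\sqrt m+\sqrt{s_{j+1}}\big)^2\le4mL^2.$$
Consequently
$$(L_0/L)^2\le16\,\omega^2\,2^{2^j}Q\le Q^2.$$
By Lemma 5(b), each descent has conditional expected length at most
$$\Big(\frac{3\ln Q}{\sigma}+5\Big)C_{j+1}\le\frac{4\ln Q}{\sigma}\,C_{j+1}.$$
Every descent except the last ends with a step satisfying (15). There are therefore at most $2Q+1\le3Q$ descents, and $\mathrm E\,K_{1/2}\le\mathcal K$.

The same bound holds conditionally from any iterate. By Markov's inequality, $\lceil2\mathcal K\rceil$ iterations halve the squared error with probability at least $1/2$. The error never increases, so (12) follows.

For (13), take $j=0$. Then $B=2^{O(J)}$, and the product is at most $(7/\sigma)^J2^{J(J-1)/2}$. For (14), fix $q\ge1$ and take $j=J-q$. Then $2^{2^j}\le\nu^{2^{1-q}}$, while $B$ and the product, which has $q-1$ factors, are $\nu^{o(1)}$. Since $q$ is arbitrary, (14) follows. $\square$

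**Remark 2.** The bound $\mathcal K$ does not involve the blocks produced by the algorithm. The single-row guarantee is of order $m/\lambda=\kappa\nu$, so (14) improves it by the factor $\nu^{1-o(1)}/\ln(4\kappa)$. The expected number of iterations needed to reduce the squared error by a factor $\varepsilon$ is at most $\mathcal K\lceil\log_2(1/\varepsilon)\rceil$.

## 4 Gaussian matrices

Gaussian matrices are the dense test matrices of [6]. For them the bound (13) is sharp, including the constant $1/2$ in the exponent.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $A$ have independent $N(0,1)$ entries, where $\alpha n\le m\le n^{1/\alpha}$ and $|m/n-1|\ge\alpha$. Run Algorithm 2 from $x_0=0$ with the threshold (6), the update (2), and either the residual rule or the distance rule. With probability tending to one over $A$ as $n\to\infty$, the following hold.*

*(a) If $\sigma=n^{-o(1)}$, then (12) holds for all consistent $b$ with $\mathcal K=n^{o(1)}$.*

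*(b) If $\sigma\in(0,1]$ is fixed, then*
$$\sup_{b\in\mathrm R(A)}\mathrm E\,K_{1/2}=2^{(\frac12+o(1))(\log_2\log_2n)^2}.$$
*The lower bound in (b) holds for all $\sigma\in[0,1]$ and both rules with the same $b$.*

*Proof.* Rescale $A$ to have $N(0,1/n)$ entries, and write $a_i=(A^{(i)})^T$. The positive constants $c$ and $C$ depend only on $\alpha$.

*Upper bounds.* Apply Lemma 1 with $t=2\sqrt{s\ln m}$ to every set of $s\le\min\{m,n\}$ rows. Outside an event of probability at most $\sum_{s\geq1}2m^{-s}$, the singular values of all these submatrices lie within $3\sqrt{s\ln m/n}$ of 1. In particular, all row norms are $1+O(\sqrt{\ln n/n})$. It follows that we may take $\omega=2$ and that (3) holds with $\nu=\lfloor cn/\ln n\rfloor$.

Lemma 1 applied to the whole matrix gives $\lambda\ge cm/n$ and $\|A\|^2\le Cm/n$. Hence $\kappa=O(\ln n)$. Part (a) and the upper bound in (b) follow from (14) and (13).

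For the lower bound we arrange groups of rows in a tree. Solving the equations of one group will create larger residuals in its children, at well separated heights.

*Step 1: the tree.* Put
$$X=(\ln\ln n)^3,\qquad\Lambda=e^{X/2},\qquad N_j=\big\lfloor n\,e^{-(j+2)2^jX}\big\rfloor.$$
Let $h$ be the largest integer with $(h+2)2^hX\le\frac12\ln n$. Then $h=(1-o(1))\log_2\log_2n$, and $N_j\ge\lfloor\sqrt n\rfloor$ for $j\le h$.

Take the rooted tree of depth $h$ in which each node of depth $j<h$ has $2^j$ children. Its number of nodes $K$ satisfies
$$2^{h(h-1)/2}\le K\le(h+1)2^{h(h-1)/2}=e^{o(X)}. \tag{16}$$
Give the root the height $\Lambda$. If a node $u$ has depth $j$ and height $H_u$, give its children the heights $H_u\Lambda^i$ for $1\le i\le2^j$. By induction, a node of depth $j$ satisfies $H_u\le\Lambda^{2^j}$, and hence
$$H_u^2N_j\le ne^{-X}. \tag{17}$$
Assign to the nodes disjoint sets $G_u$ of row indices, with $|G_u|=N_j$ at depth $j$. Their union $S$ has size at most $Kne^{-2X}=o(n)$. By Lemma 1, we may assume that the singular values of $A_S$ lie in $[1/2,2]$.

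*Step 2: a vector for each node.* We define vectors $z_u\in\mathbb R^n$ from the leaves upward. Let $q_u=-\sum_{u'}z_{u'}$, where $u'$ runs over the children of $u$. If $q_u=0$, as happens at a leaf, put $y_u=H_u\mathbf 1$, where $\mathbf 1$ is the vector of ones indexed by $G_u$. Otherwise put
$$g=\frac{A_{G_u}q_u}{\|q_u\|},\qquad y_u=H_u\mathbf 1+\frac{\|q_u\|-H_u\,g^T\mathbf 1}{\|g\|^2}\,g.$$
In both cases set
$$\Delta_u=A_{G_u}^Ty_u,\qquad z_u=\Delta_u-q_u.$$
Let $P$ be the orthogonal projector onto $q_u^\perp$. When $q_u\neq0$ we have $g^Ty_u=\|q_u\|$, so in both cases $z_u=PA_{G_u}^Ty_u$.

We claim that, with probability $1-o(1)$, every node $u$, of depth $j$ say, satisfies
$$\|z_u\|\le2H_u\sqrt{N_j},\qquad |a_i^Tz_u|\le4e^{-X/2}\ln n\ \ (i\notin G_u),\qquad a_i^Tz_u=(1+o(1))H_u\ \ (i\in G_u), \tag{18}$$
uniformly in $u$ and $i$. Each Gaussian estimate below fails with probability at most $e^{-c\ln^2n}$, and there are $O(Km)$ of them.

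Assume (18) for the children of $u$. The definition of $N_j$ gives $\sqrt{N_{j+1}}\le2e^{-2^jX}N_j/\sqrt n$. Therefore
$$\|q_u\|\le4H_u\Lambda^{2^j}\sqrt{N_{j+1}}\le8e^{-X/2}H_uN_j/\sqrt n.$$
The vector $q_u$ depends only on the rows of the strict descendants of $u$. Given these rows, and if $q_u\ne0$, the entries of $g$ are independent $N(0,1/n)$ variables. Thus
$$\|g\|^2\ge\frac{N_j}{2n},\qquad\|g\|_\infty\le\frac{\ln n}{\sqrt n},\qquad|g^T\mathbf 1|\le\sqrt{\frac{N_j}n}\,\ln n,$$
and so
$$\|y_u-H_u\mathbf 1\|_\infty\le H_u\Big(16e^{-X/2}\ln n+\frac{2\ln^2n}{\sqrt{N_j}}\Big)=o(H_u).$$

Condition on all rows outside $G_u$, and on $g$ if $q_u\ne0$. Then $y_u$ is fixed, and the vectors $Pa_l$ with $l\in G_u$ are independent with law $N(0,P/n)$. Hence $z_u$ has law $N(0,\|y_u\|^2P/n)$. Together with (17) and $\|a_i\|\le2$, this gives the first two bounds in (18). For $i\in G_u$,
$$a_i^Tz_u=y_u^{(i)}\|Pa_i\|^2+(Pa_i)^T\sum_{l\in G_u\setminus\{i\}}y_u^{(l)}Pa_l.$$
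The first term is $(1+o(1))H_u$. Given $Pa_i$, the second is a centered Gaussian with standard deviation at most $4e^{-X/2}$. This proves (18).

*Step 3: the right-hand side.* Let $\mathcal P_0$ contain only the root. Let $u_k$ be the node of largest height in $\mathcal P_k$, and obtain $\mathcal P_{k+1}$ by replacing $u_k$ with its children. The children are higher than all remaining nodes. By induction, the heights in each $\mathcal P_k$ are therefore distinct powers of $\Lambda$. The sequence $u_0,\dots,u_{K-1}$ lists every node once.

Put $\zeta_k=\sum_{u\in\mathcal P_k}z_u$. Then
$$\zeta_k-\zeta_{k+1}=z_{u_k}+q_{u_k}=\Delta_{u_k}.$$
Define $\varphi\in\mathbb R^S$ by $\varphi_{G_{u_k}}=-A_{G_{u_k}}\zeta_{k+1}$. Since $u_k\notin\mathcal P_{k+1}$, (16) and (18) give $\|\varphi\|_\infty\le e^{-X/3}$.

Choose, as a function of $A_S$, a vector $f_0$ with $A_Sf_0=0$ and $\|f_0\|=\sqrt n/\ln n$. Set
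$$f=A_S^\dagger\varphi+f_0,\qquad b=A(f+\zeta_0).$$
Then $A_Sf=\varphi$ and $\|f\|=(1+o(1))\sqrt n/\ln n$. The rows outside $S$ are independent of $f$, so with probability $1-o(1)$,
$$\|Af\|_\infty\le2,\qquad\|Af\|^2\ge\frac m{4\ln^2n}.$$
In particular,
$$\|x_\star\|\ge\frac{\|b\|}{\|A\|}\ge\frac{\|Af\|}{\|A\|}-\|\zeta_0\|\ge\frac{c\sqrt n}{\ln n}. \tag{19}$$

*Step 4: the run.* With probability at least $1-Ke^{-X/3}=1-o(1)$ over the perturbations, $\xi_k^\sigma\ge e^{-X/3}$ for all $k<K$. On this event we show by induction that $x_k=\zeta_0-\zeta_k$ for $k\le K$.

If this holds for some $k<K$, then $r_k=A(f+\zeta_k)$. By (18), the entries of $r_k$ on $G_u$ are $(1+o(1))H_u$ for each $u\in\mathcal P_k$, and all other entries have modulus at most 3. Under either rule, the scores on $G_{u_k}$ are therefore $(1-o(1))M_k$, and all other scores are at most $4M_k/\Lambda$.

Since $|G_{u_k}|=o(m)$, the weighted average in (6) is $o(M_k^2)$. Thus
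$$4M_k/\Lambda<e^{-X/3}M_k/\sqrt2\le t_k\le0.8\,M_k,$$
and $\mathcal I_k=G_{u_k}$. The vector $\Delta_{u_k}$ lies in the span of these rows, and $A_{G_{u_k}}(f+\zeta_{k+1})=0$ by the choice of $\varphi$. These two properties characterize the step (2). Hence $x_{k+1}=x_k+\Delta_{u_k}$, which completes the induction.

By (17), the first $K$ iterations reduce the squared error by
$$\sum_u\|\Delta_u\|^2\le4\sum_u\|y_u\|^2\le8Kne^{-X}.$$
By (16) and (19), this is $o(\|x_\star\|^2)$. Therefore $K_{1/2}>K$ with probability $1-o(1)$, and the lower bound follows from (16). $\square$

**Remark 3.** The two greedy rules have the same worst-case complexity to the precision of Theorem 2(b). This is consistent with the nearly equal performance of GMBK and GDBK observed in [6]. The upper bounds hold for every halving of the squared error, and also for the update (7). The lower bound concerns the first halving with the update (2).

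**Remark 4.** The speed-up does not come from occasional large perturbations. Take $\sigma=1/\ln n$. Theorem 1 with $j=0$ gives $\mathcal K=\exp(O((\ln\ln n)^2))$ for Gaussian matrices. With probability $1-o(1)$, every factor $\xi_k^\sigma$ in the first $\mathcal K\ln^2n$ iterations is at least $1-(\ln\ln n)^3/\ln n$. By (12), these iterations already reduce the expected squared error by more than any fixed power of $n$.

## 5 An example without perturbation

The bounds (13) and (14) fail for Algorithm 1, even on nearly orthogonal matrices. Let $m=n$ be large and put $\epsilon=1/(2\sqrt m)$. Choose $A$ so that $AA^T$ is tridiagonal, with diagonal entries 1 and off-diagonal entries $-\epsilon$. The rows have unit length, so the two rules coincide. Since $\|W\|\le1/\sqrt m$, condition (3) holds with $\nu=m$, and $\kappa\le2$.

Take $x_0=0$ and $b=(1+\epsilon,1,\dots,1)^T$. We claim that $\mathcal I_k=\{k+1\}$ for all $k<\sqrt m$. If this holds for the earlier steps, then
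$$0\le r_k^{(i)}\le2\epsilon\ \ (i\le k),\qquad1+\epsilon\le r_k^{(k+1)}\le1+2\epsilon,\qquad r_k^{(i)}=1\ \ (i>k+1).$$
Hence
$$T_k^2\ge\tfrac12\big((1+\epsilon)^2+1-k/m\big)>1,$$
which proves the claim. Each of these steps reduces the squared error by at most 4, while $\|x_\star\|^2\ge m/2$. Algorithm 1 therefore needs more than $\sqrt m$ iterations to halve the squared error. By Theorem 1, Algorithm 2 needs only $m^{o(1)}$ in expectation, for any $\sigma=m^{-o(1)}$.

Our bounds are asymptotic, and the constants have not been optimized. We leave open whether the unperturbed method also needs only $n^{o(1)}$ iterations when $A$ is Gaussian and the solution is drawn independently of $A$.
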